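# Exact Deconvolution: Sampling Below the Noise Level from a Stream of Noisy Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models can be trained on Gaussian-corrupted samples so that they never see protected originals. Existing guarantees recover the data distribution only approximately, and the noisy samples still carry information about the originals. We show that both defects can be removed if the learner may read a random, almost surely finite number of i.i.d. noisy samples. For every distribution on $\mathbb R^d$, samples with noise variance $t$ can be converted into *exact* i.i.d. samples with any noise variance $s\in(0,t)$. For any fixed $k$, the output can also be made *exactly independent* of every $k$ originals. One can take $s=0$ when the data score obeys a known linear growth bound. These results follow from a necessary and sufficient condition for exact deconvolution. For data in a known ball and fixed $d,s,t,k$, producing $M$ samples takes $M^{1+o(1)}$ noisy ones with high probability, and we determine the overhead to first order in its exponent. The worst-case expected cost is infinite. However, an average of $\delta$ clean samples per output reduces it to $\delta^{-o(1)}$, without the independence guarantee. The results are information-theoretic, and their constants depend on the dimension.

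## 1 Introduction

Generative models can reproduce their training data. One proposed safeguard is to add Gaussian noise to each protected sample and train on the corrupted copies (Daras et al., 2024). It rests on a contrast: one noisy sample does not determine its original, but the noisy distribution determines the clean one.

Lu, Wu and Yu (2025) examined how far this contrast can be exploited. They observed that estimating the clean density has a logarithmic rate, and proposed Stochastic Forward–Backward Deconvolution (SFBD). It pretrains on a few clean samples and then repeatedly denoises the corrupted dataset. Ideally, such a procedure would produce data that have the right distribution and reveal nothing about any protected sample. SFBD has the first property in a limit of infinite data and iterations, and its protection is assessed empirically.

In this paper, we determine when the ideal can be attained exactly. We consider samplers that read noisy samples one at a time and decide when to stop. Our main theorem characterizes the classes of data distributions, and the targets, for which an exact sampler exists. It also shows that whenever one exists, its output can be made independent of every $k$ training samples. No assumption on the data is needed to reach any positive noise level. Level zero is reachable under a known linear growth bound on the score. A learning algorithm run on the output behaves exactly as it would on true samples at the lower level, and it inherits the independence.

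We then determine the cost for data in a known ball, in fixed dimension. With high probability, converting noise variance $t$ into $M$ samples of a fixed variance $s\in(0,t)$ takes

$$M\cdot(t/s)^{(1+o(1))\log M/\log\log M}$$

noisy samples. A sampler that is allowed constant error and has no privacy requirement needs as many. Finally, we identify a precise role for clean data in this setting. Without them, exact sampling has infinite expected cost at every distribution with infinite support. Any positive average number of clean samples per output makes that cost finite.

## 2 Related Work

Learning generative models from corrupted data was studied by Bora et al. (2018). Daras et al. (2024) extended diffusion models below the observed noise level through consistency constraints. Lu et al. (2025) and Daras et al. (2025) demonstrated the value of a few clean samples. Later iterative methods handle general corruptions (Hosseintabar et al., 2025; Lu et al., 2026; Modi et al., 2026). These works give identifiability or approximation guarantees.

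Statistical deconvolution is also concerned with approximation. Logarithmic rates are classical (Fan, 1991), and compact support improves them (Meister, 2007). Kim and Sen (2026) prove polynomial rates for Gaussian-smoothed targets. Baliga (2026) gives high-dimensional guarantees under curvature and posterior covariance bounds. Our cost estimates use standard comparisons of Gaussian mixtures through their moments, as in Wu and Yang (2020). What is new in the cost theorem is that exactness and independence are attainable at the rate of approximation.

The closest work concerns *Bernoulli factories*. Keane and O'Brien (1994) showed that coins of unknown bias $v\in(0,1)$ can simulate a coin of nonconstant bias $f(v)$ exactly when $f$ is continuous and polynomially bounded away from $0$ and $1$. Running times were studied by Nacu and Peres (2005) and Huber (2016). Morina et al. (2022) and Paes Leme and Schneider (2023) treat finitely many parameters. Theorem 2 below is a nonparametric counterpart of the Keane–O'Brien theorem. We borrow from this literature the idea of emitting the target in layers and correcting errors in later layers.

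Independence from small sets of inputs appears in resilient functions (Chor et al., 1985) and in perfect sample privacy (Rassouli et al., 2020). In both, the input distribution is known. Here it is unknown, and the output must follow it exactly. Our correction step uses the highest-order term of the Hoeffding (1948) decomposition.

## 3 Preliminaries

### 3.1 Noisy Samples

Let $p$ be the data distribution on $\mathbb R^d$, let $\varphi_\tau$ be the density of $\mathcal N(0,\tau I)$, and put $p_\tau=p*\varphi_\tau$. We observe $y_i=x_i+\epsilon_i$, where all $x_i\sim p$ and $\epsilon_i\sim\varphi_t$ are independent and $t>0$ is known.

We use two classes of distributions. The class $\mathcal P_R$ contains all distributions on $\{|x|\le R\}$, where $R>0$. The class $\mathcal S_L$ contains all positive $C^1$ densities with $|\nabla\log p(x)|\le L(1+|x|)$, where $L\ge1$.

### 3.2 Exact and Private Samplers

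A *sampler* reads $y_1,y_2,\dots$, may use independent randomness, stops after an almost surely finite number $N$ of samples, and returns $X$. Fix a nonempty class $\mathcal P$ and, for each $p\in\mathcal P$, a target distribution $T_p$ on a common Euclidean space. The sampler is *exact* if $X\sim T_p$ for every $p\in\mathcal P$. The target $T_p=p_s^{\otimes M}$ asks for a dataset of $M$ i.i.d. samples at level $s$.

Divide the indices into $k+1$ *shares* by their residues modulo $k+1$. The sampler is *$k$-private* if, under every $p\in\mathcal P$, its output is independent of the collection of all pairs $(x_i,y_i)$ in any $k$ shares.

Any $k$ indices miss some share, so $X$ is then independent of any $k$ originals. Only $X$ is covered by this guarantee; the stopping time is not released. The guarantee also differs from differential privacy, since it does not cover an adversary who knows all the other records.

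### 3.3 Common Parts of Measures

We write $\|\mu\|$ for the mass of a nonnegative measure. Every nonempty family of finite nonnegative measures has a largest common lower bound, denoted by $\bigwedge$. We also set

$$w(p)=\mathbb P_p(|y_1|\le1),\qquad \nu_j=\bigwedge_{q\in\mathcal P}w(q)^{-j}\,T_q .$$

## 4 Theoretical Limit of Exact Deconvolution

We first show that an unbounded stopping time and the omission of some data are both needed for independence. All proofs appear in the appendix.

**Proposition 1.**

*(a) Suppose $\mathcal P$ is convex, $N$ is bounded by a constant, and $X$ is independent of each single $y_i$ under every $p\in\mathcal P$. Then the distribution of $X$ does not depend on $p$.*

*(b) If the output of an exact sampler is independent of the entire stream under every $p\in\mathcal P$, then $T_p$ does not depend on $p$.*

For datasets we use the following asymptotic regime. Fix $d,R,t$, $s_0\in(0,t)$ and $\beta\in(0,1)$, and let

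$$M\to\infty,\qquad(\log M)^{-\beta}\le s\le s_0,\qquad J=\frac{\log M}{\log(s\log M)}.\tag{1}$$

**Theorem 1.**

*(a) In regime (1), suppose that for every $p\in\mathcal P_R$ a sampler has $\mathbb P_p(N>n)\le0.1$ and output within total variation $0.1$ of $p_s^{\otimes M}$. Then $n\ge M(t/s)^{(1-o(1))J}$.*

*(b) Let $0<s<t$. Every exact sampler for $p_s$ on $\mathcal P_R$ has $\mathbb E_pN=\infty$ at every $p$ with infinite support.*

*(c) Every exact sampler for $p$ on $\mathcal S_L$ has $\mathbb P_p(N>n)\ge c_t/\sqrt{\log n}$ at $p=\varphi_1$ for all large $n$, where $c_t>0$.*

Part (c) is the familiar logarithmic barrier, which here concerns the stopping time.

## 5 Exact Deconvolution

Our main result characterizes exact sampling and shows that privacy needs no further condition.

**Theorem 2.** *For any class $\mathcal P$ on $\mathbb R^d$ and any targets $(T_p)$, the following are equivalent.*

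1. *An exact sampler exists.*
2. *For every $k$, an exact $k$-private sampler exists.*
3. *Every $p\in\mathcal P$ satisfies both of the following.*
   - **(C1)** *$\big\|\bigwedge_{q\in U}T_q\big\|\to1$ as the weak neighborhood $U\subseteq\mathcal P$ shrinks to $p$.*
   - **(C2)** *$\|T_p\wedge\nu_j\|\to1$ as $j\to\infty$.*

Condition (C1) says that nearby data distributions have targets with a large common part. Condition (C2) says that, as the data move away, target probabilities vanish at most polynomially fast in $w$. They play the roles of continuity and polynomial boundedness in the Keane–O'Brien theorem.

**Corollary 1.** *For all $M$ and $k$, an exact $k$-private sampler produces $M$ i.i.d. draws from each of the following targets.*

*(a) The law $p_s$, for any $s\in(0,t)$, on the class of all distributions on $\mathbb R^d$.*

*(b) The backward kernel $p_s(x)\varphi_{t-s}(y-x)/p_t(y)$, for any fixed $y$ and $s\in(0,t)$, on the same class.*

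*(c) The clean law $p$, on the class $\mathcal S_L$.*

*No exact sampler for $p$ exists on $\bigcup_L\mathcal S_L$.*

Part (b) simulates the ideal backward step of SFBD, stopped at level $s$, without knowing the score.

### 5.1 The Sampler

The sampler emits its target in layers. For every candidate $p$, it maintains a measure $D_{j,p}$, the *debt*, that it still has to emit if $p$ is the truth. In each stage, every share reports an estimate of the data distribution. The sampler then emits a common part of the debts of all candidates near these reports.

Let $\rho$ metrize weak convergence on $\mathcal P$, and let $Z\subseteq\mathcal P$ be countable and dense. Choose $\eta\in(0,1]$ and $r_1>0$, and put $c_j=2^{-j}\eta$ and $r_j=4^{1-j}r_1$. Stage $j$ uses two ingredients:

- an estimator $\zeta_j$ based on $n_j$ samples, with values in $Z\cup\{\bot\}$, where $\bot$ means abstention;
- measures $\mu_j(z)$ for $z\in Z$, called *caps*, all bounded by one finite measure $\bar\mu_j$.

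Let $\pi_{j,p}$ be the distribution of $\zeta_j$ under $p$. We measure how far a report misses $p$ by

$$a_{j,p}(z)=\min\{1,(\rho(z,p)/r_j-2)_+\},\qquad a_{j,p}(\bot)=0 .$$

For a function of the current reports $z^0,\dots,z^k$, the operator $E_i^p$ averages $z^i$ over $\pi_{j,p}$ and holds everything else fixed.

**Algorithm 1 (Exact deconvolution).** Set $b_0=1$ and $D_{0,p}=T_p$. For $j=1,2,\dots$:

1. (Report) Apply $\zeta_j$ to $n_j$ fresh samples from each share, obtaining $z^0,\dots,z^k$. Put $\bar a_p=\prod_i a_{j,p}(z^i)$ and $U_j=\{q:\bar a_q<1\}$.
2. (Emission) If some report is $\bot$, put $\xi_j=0$. Otherwise put
$$F_j=\bigwedge_{q\in U_j}(D_{j-1,q}-c_{j-1}T_q),\qquad \xi_j=F_j\wedge\bigwedge_i\mu_j(z^i).$$
With probability $\|\xi_j\|/b_{j-1}$, stop and return a draw from $\xi_j/\|\xi_j\|$.
3. (Debt Update) Put $b_j=b_{j-1}-\|\xi_j\|$ and, for every $p$,
$$\Delta_{j,p}=\bar a_p\,(\xi_j+b_jT_p-D_{j-1,p}),\qquad D_{j,p}=D_{j-1,p}-\xi_j+\prod_{i=0}^k(I-E_i^p)\,\Delta_{j,p}.\tag{2}$$

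**Why the update works.** The emission can exceed the debt of $p$ only if every share misses $p$. In that case $\Delta_{j,p}$ restores positivity. The product in (2) makes this repair average to zero over any one share, which gives both exactness and privacy. Each additional term in the product averages over a rare failure, so it is too small to destroy positivity.

### 5.2 The Number of Noisy Samples

The sampler attains the lower bound of Theorem 1(a).

**Theorem 3.** *Fix $k$ and $\varepsilon\in(0,1)$. In regime (1), there is an exact $k$-private sampler for $p_s^{\otimes M}$ on $\mathcal P_R$ such that, uniformly over $p\in\mathcal P_R$,*

$$\mathbb P_p\big(N\le M(t/s)^{(1+o(1))J}\big)\ge1-\varepsilon .$$

**Where the logarithmic barrier lies.** For fixed $s$ the optimal cost is $M^{1+o(1)}$. For $s=(\log M)^{-\beta}$ it is $M^{1/(1-\beta)+o(1)}$. Thus, for bounded data in fixed dimension, additional samples are cheap and finer resolution is expensive.

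**Practical limits.** Algorithm 1 maintains a debt for every candidate, and we do not claim that it is computationally efficient. The $o(1)$ term depends on $d$. If the dataset has the fixed size in Theorem 3, the sampler may exhaust it with probability $\varepsilon$. Exactness and independence then hold up to $O(\varepsilon)$ in total variation.

**Other corruptions.** Theorem 2 also holds for data in a compact set whenever the corruption is injective on distributions and has a positive, jointly continuous transition density on $\mathbb R^d$. This is verified after Lemma 3.

## 6 The Value of a Few Clean Samples

Now let the sampler also request independent clean samples from $p$. Consider exact samplers for $p_s$ on $\mathcal P_R$ that request at most $\delta$ clean samples on average under every $p$. Let $K(\delta)$ be the infimum of their worst-case expected numbers of noisy samples. We do not require privacy here. Theorem 1(b) gives $K(0)=\infty$.

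**Theorem 4.** *Fix $d,R$ and $0<s<t$. There is a constant $C$ such that, as $\delta\to0$,*

$$\Big(2\log\frac ts-o(1)\Big)\frac{\log(1/\delta)}{\log\log(1/\delta)}\le\log K(\delta)\le C\,\frac{\log(1/\delta)}{\log\log(1/\delta)} .$$

The upper bound comes from an explicit rejection sampler. Noisy samples supply the low-degree part of its acceptance probability, and an occasional clean sample supplies the remainder. This is a rigorous counterpart of the explanation of Lu et al. (2025) that clean data supply fine detail while noisy data supply coarse structure.

## 7 Conclusion

We characterized when a stream of Gaussian-corrupted samples can be turned into exact samples from a target. Whenever this is possible, the output can also be made independent of any fixed number of originals. For bounded data in fixed dimension, we determined the cost of lowering the noise and the effect of a small supply of clean data. Efficient private samplers, and useful bounds for structured high-dimensional data, remain open.

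## Impact Statement

Our independence guarantee assumes independent records. It does not protect an item that has positive probability under the data distribution, such as a widely duplicated image. It does not protect the noisy inputs or the stopping time from someone who observes them.

## A A Brief Introduction to Hermite Expansions

Let $h_\alpha^\tau(x)=\mathrm{He}_\alpha(x/\sqrt\tau)/\sqrt{\alpha!}$ be the orthonormal Hermite polynomials for $\varphi_\tau$, and fix $\lambda>1$. The generating function and Mehler's formula are

$$\exp\Big(\frac{x\cdot u}\tau-\frac{|u|^2}{2\tau}\Big)=\sum_\alpha\tau^{-|\alpha|/2}\frac{u^\alpha}{\sqrt{\alpha!}}h_\alpha^\tau(x),\tag{3}$$

$$\sum_\alpha\lambda^{-|\alpha|}h_\alpha^\tau(x)^2=(1-\lambda^{-2})^{-d/2}\exp\frac{|x|^2}{(\lambda+1)\tau}.\tag{4}$$

For $p,q\in\mathcal P_R$, define

$$m_\alpha(p)=\frac{\mathbb E_p[u^\alpha]}{\sqrt{\alpha!}},\qquad\chi_\tau(p,q)^2=\sum_\alpha\tau^{-|\alpha|}\big(m_\alpha(p)-m_\alpha(q)\big)^2.$$

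Jensen's inequality gives $\sum_{|\alpha|=j}m_\alpha(p)^2\le R^{2j}/j!$. The series therefore converges uniformly, and each $\chi_\tau$ metrizes weak convergence on $\mathcal P_R$. Splitting it at degree $m\ge1$ gives, for $s<t$,

$$\chi_{s/\lambda}^2\le(\lambda^2t/s)^m\chi_{\lambda t}^2+4e^{\lambda R^2/s}\Big(\frac{e\lambda R^2}{sm}\Big)^m.\tag{5}$$

Put $\psi_\tau=(\lambda^{-|\alpha|/2}h_\alpha^\tau)_{\alpha\ne0}\in\ell^2$ and $B_\tau(x)=\exp(R|x|/\tau+R^2/(2\tau))$. Then $B_\tau^{-1}\le p_\tau/\varphi_\tau\le B_\tau$ on $\mathcal P_R$. Since $1/(\lambda+1)<1/2$, equation (4) gives

$$A_\tau:=\int|\psi_\tau|^2B_\tau\varphi_\tau\le\exp\big(C_{d,\lambda}(1+R^2/\tau)\big).$$

In regime (1) we have $1/s=o(J)$, so $A_s\le e^{o(J)}$. We also have $\log(sJ)=(1+o(1))\log(s\log M)\to\infty$.

**Lemma 1.** *Let $p,q\in\mathcal P_R$.*

*(a) $\mathbb E_{p_\tau}|\psi_\tau|^2\le A_\tau$ and $|\mathbb E_{p_\tau}\psi_\tau-\mathbb E_{q_\tau}\psi_\tau|=\chi_{\lambda\tau}(p,q)$.*

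*(b) $q_\tau-p_\tau=\varphi_\tau\langle v,\psi_\tau\rangle$ for a vector with $|v|=\chi_{\tau/\lambda}(p,q)$.*

*(c) $\chi_{\lambda\tau}(p,q)^2/(4A_\tau)\le\mathrm{KL}(p_\tau\|q_\tau)\le A_\tau\chi_{\tau/\lambda}(p,q)^2$.*

*Proof.* Integrating (3) gives $p_\tau/\varphi_\tau=\sum_\alpha\tau^{-|\alpha|/2}m_\alpha(p)h_\alpha^\tau$. With $p_\tau\le B_\tau\varphi_\tau$, this proves (a) and (b). The upper bound in (c) follows from (b) and $\mathrm{KL}\le\int(p_\tau-q_\tau)^2/q_\tau$. For the lower bound, (a) and Cauchy–Schwarz give

$$\chi_{\lambda\tau}^2\le\int|\psi_\tau|^2(\sqrt{p_\tau}+\sqrt{q_\tau})^2\int(\sqrt{p_\tau}-\sqrt{q_\tau})^2\le4A_\tau\mathrm{KL}(p_\tau\|q_\tau).\qquad\blacksquare$$

## B Proofs Related to the Theoretical Limit

We use Wald's (1947) information inequality. If a sampler has output laws $O_p,O_q$ under $p,q$, then

$$\mathrm{KL}(O_p\|O_q)\le\mathbb E_pN\cdot\mathrm{KL}(p_t\|q_t).\tag{6}$$

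**Proof of Proposition 1.** (a) Suppose $N\le n$. Let $p^\theta=(1-\theta)p+\theta q$ with $0<\theta<1$. The function $g=(q_t-p_t)/p_t^\theta$ is bounded and has mean zero under $p_t^\theta$. For every Borel set $S$, independence gives

$$\frac{d}{d\theta}\mathbb P_{p^\theta}(X\in S)=\sum_{i\le n}\mathbb E_{p^\theta}[\mathbf 1_S(X)g(y_i)]=0 .$$

The probability is a polynomial in $\theta$, so it is constant on $[0,1]$.

(b) Let $H(y_1,\dots,y_n)$ be the probability of stopping by time $n$ with output in $S$. Independence under $q$ gives $H\le T_q(S)$ Lebesgue-almost everywhere, since $q_t>0$. Integrate under $p$ and let $n\to\infty$. This gives $T_p(S)\le T_q(S)$ for every $S$, so $T_p=T_q$. $\blacksquare$

**Lemma 2.** *Let $m\ge\max\{1,R^2/(4s)\}$ be an integer, and let*

$$0<v\le v_m:=\Big(\frac{R^2}{4esm}\Big)^{m/2}e^{-R^2/(4s)}.$$

*There are $p^\pm\in\mathcal P_R$ with*

$$\mathrm{TV}(p_s^+,p_s^-)\ge v,\qquad\mathrm{KL}(p_t^+\|p_t^-)\le12mA_te^{R^2/(2s)}(\lambda s/t)^mv^2 .$$

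*Proof.* Put $h=R/m$ and $\theta=v/v_m$, and let $\mathbf e$ be the first coordinate vector. Define

$$\sigma=2^{-m}\sum_{i=0}^m(-1)^i\binom mi\delta_{(i-m/2)h\mathbf e},\qquad p^\pm=|\sigma|\pm\theta\sigma .$$

The Fourier transform of $\sigma$ at $\omega\mathbf e$ has modulus $|\sin(h\omega/2)|^m$. Take $\omega^2=m/s$ and use $\sin x\ge xe^{-x^2}$ on $[0,1]$. Then

$$\mathrm{TV}(p_s^+,p_s^-)=\theta\int|\sigma*\varphi_s|\ge\theta|\sin(h\omega/2)|^me^{-m/2}\ge v .$$

By the integral formula for finite differences, $\sigma*\varphi_t$ is an average of the functions $\pm(h/2)^m\partial_1^m\varphi_t(\cdot-u)$ over $|u|\le R/2$. Each such $u$ lies within distance $R$ of every point in the support of $p^-$. Hence $p_t^-\ge(\varphi_t/B_t)(\cdot-u)$. Moreover, $(\partial_1^m\varphi_t)^2\le m!(\lambda/t)^m|\psi_t|^2\varphi_t^2$. Jensen's inequality gives

$$\mathrm{KL}(p_t^+\|p_t^-)\le4\theta^2\int\frac{(\sigma*\varphi_t)^2}{p_t^-}\le4\theta^2(h/2)^{2m}m!(\lambda/t)^mA_t .$$

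Finally, use $m!\le3m(m/e)^m$. $\blacksquare$

**Proof of Theorem 1.** (a) Take $m=\lfloor J/\lambda\rfloor$. Then $v_m^2=M^{-1/\lambda+o(1)}$, so Lemma 2 applies with $v=10/\sqrt M$ for large $M$. The two targets have total variation at least $1-(1-v^2)^{M/2}\ge1-e^{-50}$.

Abort the sampler after $n$ samples. Its two output laws still have total variation at least $1/2$. Pinsker's inequality gives $n\,\mathrm{KL}(p_t^+\|p_t^-)\ge1/2$, and therefore

$$n\ge M\big(t/(\lambda s)\big)^me^{-o(J)}.$$

Let $\lambda\downarrow1$, recalling that $\log(t/s)\ge\log(t/s_0)>0$.

(b) Choose $\lambda$ with $\lambda^2s<t$. The bounded functions form an infinite-dimensional subspace of $L^2(p)$. For each $m\ge1$, we can therefore choose a nonzero $g$ with $|g|\le1$ that is orthogonal to all polynomials of degree below $m$. The law $q=(1+g)p$ differs from $p$ but has the same moments below degree $m$. Lemma 1(c) gives

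$$\mathrm{KL}(p_t\|q_t)\le A_t(\lambda^2s/t)^m\chi_{\lambda s}(p,q)^2\le4A_tA_s(\lambda^2s/t)^m\,\mathrm{KL}(p_s\|q_s).$$

The last divergence is positive and finite. By (6), $\mathbb E_pN\ge(t/(\lambda^2s))^m/(4A_tA_s)$ for every $m$.

(c) For $\omega\ge1$, the density $q(x)=\varphi_1(x)\big(1+\sin(\omega\,\mathbf e\cdot x)/(2\omega)\big)$ belongs to $\mathcal S_L$. Since $|\sin|\ge\sin^2$, we have $\mathrm{TV}(p,q)\ge1/(10\omega)$. The posterior under $p=\varphi_1$ is Gaussian with covariance $tI/(1+t)$, so $\mathrm{TV}(p_t,q_t)\le\exp(-\omega^2t/(2+2t))$. Coupling the first $n$ observations gives

$$\mathrm{TV}(p,q)\le\mathbb P_p(N>n)+n\,\mathrm{TV}(p_t,q_t).$$

Take $\omega^2=4(1+1/t)\log n$. $\blacksquare$

## C Proofs Related to Exact Deconvolution

### C.1 Properties of the Corruption

Call $\rho$ *uniformly estimable* if, for all $r,\varepsilon>0$, some $Z$-valued estimator $\zeta$ with a fixed sample size satisfies $\sup_{p\in\mathcal P}\mathbb P_p(\rho(\zeta,p)>r)\le\varepsilon$.

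**Lemma 3.** *Let $\tau>0$.*

*(a) The density $p_\tau$ is positive and continuous. If $q\to p$ weakly, then $q_\tau\to p_\tau$ locally uniformly and in $L^1$.*

*(b) We have $\sup_pw(p)<1$. For every $a$ there is $m$ such that $p_\tau(x)\ge w(p)^m$ for all $p$ and all $|x|\le a$.*

*(c) Weak convergence on any class $\mathcal P$ has a uniformly estimable metric.*

*Proof.* (a) Pointwise convergence follows from weak convergence. The densities are equicontinuous, and Scheffé's lemma gives $L^1$ convergence.

(b) The function $u\mapsto w(\delta_u)$ is continuous, smaller than one, and at most $Ce^{-|u|^2/(4t)}$. Thus $\sup w<1$. For $m\ge1$, Jensen's inequality gives

$$(w(p)/C)^m\le\int e^{-m|u|^2/(4t)}\,p(du).\tag{7}$$

For $|x|\le a$, we have $\varphi_\tau(x-u)\ge c\,e^{-|u|^2/\tau}$. Take $m\ge4t/\tau$ in (7). Then increase the exponent to absorb the constants, using $\sup w<1$.

(c) Let $\rho(p,q)$ be the uniform distance between the distribution functions of $p_t$ and $q_t$. It metrizes weak convergence by (a) and Lévy's continuity theorem. Return the first $z\in Z$ whose noisy distribution function is within $r/2$ of the empirical one, or an arbitrary $z$ if there is none. The error is at most $r$ whenever the empirical error is below $r/2$. The Vapnik–Chervonenkis inequality makes the latter event likely, uniformly in $p$. $\blacksquare$

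The proof of Theorem 2 uses the corruption only through Lemma 3 with $\tau=t$. For the other corruptions in Section 5.2, parts (a) and (b) follow from positivity, joint continuity and compactness. The metric in (c) still induces the weak topology, because a continuous injection from a compact space to a metric space is a homeomorphism onto its image.

### C.2 Proof of Theorem 2

Statement 2 clearly implies statement 1.

**Necessity of the conditions.** Fix an exact sampler and $p\in\mathcal P$. Let $T'$ be the part of $T_p$ produced on the event that $N\le n$ and $|y_i|\le a$ for all $i\le n$. Its mass can be made arbitrarily close to one. If $q_t\ge c\,p_t$ on $\{|y|\le a\}$, then exactness under $q$ gives $T_q\ge c^nT'$.

By Lemma 3(a), any $c<1$ works for all $q$ in some neighborhood of $p$. This proves (C1). By Lemma 3(b), there is $m$ such that $c=w(q)^m$ works for every $q$. Hence $T'\le\nu_{mn}$, which proves (C2).

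**Sufficiency of the conditions.** Call stage $j$ of Algorithm 1 *safe* if, for every $p\in\mathcal P$,

$$\sum_{z\in Z:\ \rho(z,p)>r_j}\pi_{j,p}(z)\big(\mu_j(z)+2T_p\big)\le2^{-k-1}c_jT_p.\tag{8}$$

Comparing masses shows that a safe stage satisfies

$$\pi_{j,p}\{z\in Z:\rho(z,p)>r_j\}\le2^{-k-2}c_j.\tag{9}$$

We define all reports and debts from the infinite stream, whether or not the sampler has stopped. Each stage has countably many report histories, so all these quantities are measurable.

*Step 1: Safe stages exist.* Let $\rho$ be uniformly estimable, and take $\mu_j(z)=2\nu_j$. Then $\mu_j(z)+2T_p\le4w(p)^{-j}T_p$.

The estimator first reads $j^2$ samples and abstains unless at least $j$ of them lie in the unit ball. This test passes with probability at most $(j^2w(p))^j$. For each fixed $p$, it passes with probability tending to one as $j\to\infty$.

If the test passes, apply to fresh samples an estimator whose error exceeds $r_j$ with probability at most $2^{-k-3}c_jj^{-2j}$. Multiplying the two probabilities proves (8). We call these stages *standard*.

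The remaining steps assume only that every stage is safe and that all stages $j\ge2$ are standard.

*Step 2: The debts remain positive.* We claim that, for every $p$ and every history,

$$c_jT_p\le D_{j,p}\le(2-c_j)T_p,\qquad\|D_{j,p}\|=b_j.\tag{10}$$

This holds for $j=0$. Suppose it holds for $j-1$. If no report is $\bot$, then $U_j$ contains the reports and is nonempty. In either case $\xi_j\ge0$ and $c_{j-1}\le b_j\le1$. Expanding (2) gives

$$D_{j,p}=(1-\bar a_p)(D_{j-1,p}-\xi_j)+\bar a_pb_jT_p+\kappa_{j,p},\tag{11}$$

where

$$\kappa_{j,p}=\sum_{\varnothing\ne S\subseteq\{0,\dots,k\}}(-1)^{|S|}\Big(\prod_{i\in S}E_i^p\Big)\Delta_{j,p}.$$

If $\bar a_p<1$, the definition of $\xi_j$ gives $D_{j-1,p}-\xi_j\ge c_{j-1}T_p$. The sum of the first two terms in (11) therefore lies between $c_{j-1}T_p$ and $(2-c_{j-1})T_p$.

For each $i$, the measure $\Delta_{j,p}$ vanishes unless $z^i\ne\bot$ and $\rho(z^i,p)>r_j$. In that case $|\Delta_{j,p}|\le\mu_j(z^i)+2T_p$. By (8), every summand of $\kappa_{j,p}$ is bounded in absolute value by $2^{-k-1}c_jT_p$. Hence

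$$|\kappa_{j,p}|\le c_jT_p.\tag{12}$$

Since $c_{j-1}=2c_j$, this proves the inequalities in (10). The mass identity follows because $\Delta_{j,p}$ has total signed mass zero for all reports.

The algorithm is thus well defined. Given the stream, it stops at stage $j$ with output in a set $S$ with probability $\xi_j(S)$. It continues beyond stage $j$ with probability $b_j$.

*Step 3: Nearby debts have a large common part.* Fix $p$, a stage $l$, and the history through that stage. Put $G_q=D_{l,q}-c_lT_q\ge0$. We claim that

$$\Big\|\bigwedge_{\rho(q,p)<r}G_q\Big\|\longrightarrow b_l-c_l\qquad(r\to0).\tag{13}$$

By linearity of (2), we can write $D_{j,q}=\gamma_{j,q}T_q+V_{j,q}$. Here $\gamma_{0,q}=1$, $V_{0,q}=0$, and

$$\gamma_{j,q}=\gamma_{j-1,q}+\prod_i(I-E_i^q)\big[\bar a_q(b_j-\gamma_{j-1,q})\big],$$

$$V_{j,q}=V_{j-1,q}-\xi_j+\prod_i(I-E_i^q)\big[\bar a_q(\xi_j-V_{j-1,q})\big].$$

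The argument of Step 2, using (9), gives $c_j\le\gamma_{j,q}\le2-c_j$.

These two recursions depend on $q$ only through $\bar a_q$ and $\pi_{j,q}$. As $q\to p$, the former converges uniformly over reports. The latter converges in total variation by Lemma 3(a). All possible emissions through stage $l$ are bounded by the finite measure $\bar\mu=\sum_{j\le l}\bar\mu_j$. Induction on $j\le l$ therefore gives

$$\gamma_{l,q}\to\gamma_{l,p},\qquad|V_{l,q}-V_{l,p}|\le o(1)\bar\mu .$$

Since $0\le\gamma_{l,q}-c_l\le2$, it follows that

$$G_p-G_q\le2(T_p-T_q)_++o(1)(T_p+\bar\mu).$$

Condition (C1) and $\|G_p\|=b_l-c_l$ now prove (13).

*Step 4: The sampler stops.* Let $p$ be the truth and $j>l$. Consider the event on which both of the following hold:

- at every stage $i$ with $l<i<j$, the report $z^0$ is $\bot$ or lies within $r_i$ of $p$;
- at stage $j$, all reports belong to $Z$ and lie within $r_j$ of $p$.

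By (9) and Step 1, its complement has probability at most $c_l+o(1)$ as $j\to\infty$.

On this event, $p\in U_j$, and every $q\in U_j$ satisfies $\rho(q,p)<4r_j$. For $l<i<j$ we have $r_i+4r_j\le2r_i$, so $\bar a_q=0$ at stage $i$. Equations (11) and (12), together with $\sum_{l<i<j}c_i+c_{j-1}=c_l$, give

$$D_{j-1,q}-c_{j-1}T_q\ge G_q-\sum_{l<i<j}\xi_i .$$

The sum on the right has mass $b_l-b_{j-1}$. Also $F_j\le2T_p$, so the cap $2\nu_j$ removes mass at most $2\|(T_p-\nu_j)_+\|$ from $F_j$. Consequently,

$$b_j\le b_l-\Big\|\bigwedge_{\rho(q,p)<4r_j}G_q\Big\|+2\|(T_p-\nu_j)_+\|.$$

By (13) and (C2), the right side tends to $c_l$ for each history through stage $l$. Dominated convergence gives $\limsup_j\mathbb E_pb_j\le2c_l$. Since $l$ is arbitrary, $\mathbb E_pb_j\to0$.

*Step 5: The output is exact and private.* Summing (2) gives

$$\sum_{j\le n}\xi_j+D_{n,p}=T_p+\sum_{j\le n}\prod_{i=0}^k(I-E_i^p)\Delta_{j,p}.$$

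Let $\mathcal G$ be generated by all clean and noisy samples outside share $i$. At stage $j$, the report $z^i$ has distribution $\pi_{j,p}$ and is independent of $\mathcal G$ and the earlier reports. The averaging operators commute, and $E_i^p(I-E_i^p)=0$. Every term in the last sum therefore has conditional mean zero given $\mathcal G$.

By Step 4, $\mathbb E_p\|D_{n,p}\|\to0$. Hence, for every Borel set $S$,

$$\mathbb P_p(X\in S\mid\mathcal G)=\mathbb E_p\Big[\sum_j\xi_j(S)\,\Big|\,\mathcal G\Big]=T_p(S).$$

This proves exactness and $k$-privacy. $\blacksquare$

### C.3 Proof of Corollary 1

It suffices to treat $M=1$. Repeating an exact sampler gives one for the product target, and Theorem 2 then supplies a private one.

Suppose the targets have positive continuous densities $f_p$ with two properties:

1. If $q\to p$ weakly in $\mathcal P$, then $f_q\to f_p$ locally uniformly.
2. For each $a$ there is $m$ such that $f_q\ge w(q)^m$ on $\{|x|\le a\}$ for all $q\in\mathcal P$.

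The first implies (C1). By the second, $\nu_{m+j}$ has density at least $(\sup w)^{-j}$ on that ball, which implies (C2). Lemma 3 gives both properties for targets (a) and (b), using $p_t(y)\le(2\pi t)^{-d/2}$ in the latter case.

For (c), the log-densities are uniformly Lipschitz on each ball. There, each density is within a factor $e^{O(\varepsilon)}$ of its convolution with a fixed smooth probability kernel of radius $\varepsilon$. These convolutions converge uniformly under weak convergence, proving the first property. For $|x|\le a$, the score bound gives $p(u)\le p(x)e^{C_{a,L}(1+|u|^2)}$. Substituting this in (7) with large $m$, and absorbing constants as before, proves the second.

Finally, the densities $\varphi_1(x)(1+\frac12\sin(j\,\mathbf e\cdot x))$ belong to $\bigcup_L\mathcal S_L$. They converge to $\varphi_1$ weakly but not in total variation, so (C1) fails. $\blacksquare$

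### C.4 Proof of Theorem 3

Use the metric $\rho=\chi_{s/\lambda}$ and the targets $T_p=p_s^{\otimes M}$. Conditions (C1) and (C2) hold by Corollary 1 and Theorem 2. We design a safe first stage at which the sampler usually stops. The following estimator adapts the confidence-set construction of Devroye et al. (2016).

**Lemma 4.** *For each $n$, some $Z$-valued estimator $\zeta$ based on $n$ noisy samples satisfies, for all $p\in\mathcal P_R$,*

$$\mathbb E_p\exp\frac{n\,\chi_{\lambda t}(\zeta,p)^2}{512A_t}\le7 .$$

*Proof.* For each integer $1\le l\le n/8$, form $8l$ disjoint groups of at least $n/(16l)$ samples, and put $u_l^2=64A_tl/n$. Let $C_l$ contain those $q$ for which more than half of the group means of $\psi_t$ are at distance less than $u_l$ from $\mathbb E_{q_t}\psi_t$.

By Lemma 1(a), $C_l$ is open and has $\chi_{\lambda t}$-diameter at most $2u_l$. Each group fails for the true $p$ with probability at most $1/4$. Hoeffding's inequality gives $\mathbb P_p(p\notin C_l)\le e^{-l}$.

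Take the smallest $l$ for which $\bigcap_{l\le i\le n/8}C_i$ is nonempty, and return its first point in $Z$. If there is no such $l$, return any point of $Z$. Then

$$\mathbb P_p\big(\chi_{\lambda t}(\zeta,p)^2>256A_tl/n\big)\le2e^{-l}.$$

This also holds for $l>n/8$, because the class has diameter at most $2\sqrt{A_t}$. The expectation in the lemma is thus at most $e^{1/2}(1+2\sum_{l\ge1}e^{-l/2})<7$. $\blacksquare$

Together with (5), Lemma 4 shows that $\rho$ is uniformly estimable. Standard stages are therefore available for $j\ge2$.

**Lemma 5.** *Let $Q=2MA_s/\eta^2$. For every $z\in\mathcal P_R$ there is a measure $0\le\mu(z)\le T_z$ of mass at least $1-\eta$ such that*

$$\mu(z)\le e^{\eta+Q\rho(z,q)^2}T_q\qquad\text{for all }q\in\mathcal P_R .$$

*Proof.* Draw $(X_1,\dots,X_M)\sim T_z$ and define

$$S=\sum_i\Big(\frac{\varphi_s\psi_s}{z_s}\Big)(X_i),\qquad V=\sum_i\Big(\frac{B_s\varphi_s|\psi_s|^2}{z_s}\Big)(X_i).$$

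The summands of $S$ have mean zero. Thus $\mathbb E|S|^2\le MA_s$ and $\mathbb EV=MA_s$.

Apply $-\log(1+g)\le-g+g^2/(1+g)$ to $g=q_s/z_s-1$. Lemma 1(b) gives, simultaneously for all $q$,

$$\log\frac{dT_z}{dT_q}\le\rho(z,q)|S|+\rho(z,q)^2V\le\eta+\rho(z,q)^2\Big(\frac{|S|^2}{4\eta}+V\Big).$$

By Markov's inequality, the last bracket is at most $Q$ with probability at least $1-\eta$. Restrict $T_z$ to this event. $\blacksquare$

For the first stage, use the estimator of Lemma 4 and the caps $\mu_1(z)=\mu(z)$. They are all bounded by the finite measure with density $(B_s\varphi_s)^{\otimes M}$. Set

$$\eta=\frac\varepsilon{k+6},\quad r_1^2=\frac\eta{16Q},\quad m=\lceil\lambda J\rceil,\quad\Theta=(\lambda^2t/s)^m,\quad n_1=\lceil1024A_t\Theta Q(1+H)\rceil,$$

where $H$ is a constant chosen below.

*The stage is safe.* The last term in (5) is $M^{-\lambda+o(1)}$, whereas $r_1^2\ge M^{-1-o(1)}$. For large $M$, it follows that $\rho^2\le2\Theta\chi_{\lambda t}^2$ whenever $\rho>r_1$. Write $\rho$ for $\rho(\zeta,p)$. By Lemma 5, the left side of (8) is at most $T_p$ times

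$$5\,\mathbb E_p\big[\mathbf 1_{\rho>r_1}e^{Q\rho^2}\big]\le5e^{-HQr_1^2}\,\mathbb E_p\big[\mathbf 1_{\rho>r_1}e^{(1+H)Q\rho^2}\big]\le35e^{-H\eta/16}.$$

The last inequality uses Lemma 4. Choose $H=H(k,\eta)$ so that the result is at most $2^{-k-2}\eta$. This proves (8). Steps 2–5 of Appendix C.2 then show that the sampler is exact and $k$-private.

*The sampler usually stops at this stage.* By (9), all reports lie within $r_1$ of $p$ with probability at least $1-\eta$. On this event, every $q\in U_1$ satisfies $\rho(q,p)<4r_1$. Lemma 5 with $z=p$ gives

$$F_1\ge(1-\eta)e^{-2\eta}\mu(p),\qquad\text{so}\qquad\|F_1\|\ge1-4\eta .$$

Since $F_1\le T_{z^i}$, each of the $k+1$ caps removes mass at most $\eta$. The sampler therefore stops at the first stage with probability at least $1-(k+6)\eta=1-\varepsilon$. It has then read

$$(k+1)n_1\le M(\lambda^2t/s)^{\lambda J+1}e^{o(J)}$$

samples. Letting $\lambda\downarrow1$ sufficiently slowly completes the proof. $\blacksquare$

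## D Proofs Related to Clean Samples

We prove Theorem 4. Write $\ell=\log(1/\delta)/\log\log(1/\delta)$. Constants $C$ depend only on $d,R,s,t$.

**Lower bound.** Let $m$ be the largest integer with $v_m\ge4\delta$, so that $m=(2+o(1))\ell$. Take the pair from Lemma 2 with $v=v_m$.

Abort the sampler when it first requests a clean sample. This changes each output law by at most $\delta$ in total variation. The two resulting laws thus have total variation at least $v_m/2$. Pinsker's inequality and (6) give

$$v_m^2/2\le K(\delta)\cdot12mA_te^{R^2/(2s)}(\lambda s/t)^mv_m^2 .$$

Take logarithms and let $\lambda\downarrow1$.

**Upper bound.** We use Huber's (2016) linear factory. Given $\Lambda>1$, $\epsilon\in(0,1)$ and coins of unknown bias $v$ with $\Lambda v\le1-\epsilon$, it produces a coin of bias $\Lambda v$ using at most $9.5\Lambda/\epsilon$ flips on average.

*Step 1: Rejection sampling.* Propose $x$ from the density proportional to $B_s\varphi_s$. Accept it with probability $\int g_x\,dp$, where for $|u|\le R$,

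$$g_x(u)=\frac{\varphi_s(x-u)}{4B_s(x)\varphi_s(x)}\in\Big[\underline g(x),\frac14\Big],\qquad\underline g(x)=\frac1{4B_s(x)^2}.$$

With fresh samples in each round, the accepted point has density $p_s$. If the acceptance coin at $x$ has expected cost $c(x)$, the total expected cost is $4\int c\,B_s\varphi_s$.

*Step 2: A bounded approximation from one noisy sample.* Define

$$W_\alpha(y)=2^{d/2}(2t)^{|\alpha|/2}h_\alpha^{t/2}(y)\,e^{-|y|^2/(2t)}.$$

Equation (4) with $\lambda=7$ gives $|W_\alpha|\le C^{|\alpha|+1}$. Completing the square and using (3) gives

$$(W_\alpha*\varphi_t)(u)=e^{-|u|^2/(4t)}u^\alpha/\sqrt{\alpha!}.$$

Put $1/\tau=1/s-1/(2t)$, so that $s<\tau<2s$. By (3),

$$g_x=\frac1{4B_s(x)}\sum_\alpha\tau^{-|\alpha|/2}h_\alpha^\tau(\tau x/s)\,(W_\alpha*\varphi_t).$$

For $m\ge1$, define the truncation

$$W=\frac1{4B_s(x)}\sum_{|\alpha|\le m}\tau^{-|\alpha|/2}h_\alpha^\tau(\tau x/s)\,W_\alpha,\qquad\tilde g_x=W*\varphi_t .$$

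Equation (4) bounds $\sum_\alpha7^{-|\alpha|}h_\alpha^\tau(\tau x/s)^2$ by $Ce^{|x|^2/(4s)}$. Cauchy–Schwarz and $\sum_{|\alpha|=j}u^{2\alpha}/\alpha!=|u|^{2j}/j!$ then give

$$|W|\le C^me^{|x|^2/(8s)},\qquad\sup_{|u|\le R}|g_x(u)-\tilde g_x(u)|\le\epsilon_x:=(C/m)^{m/2}e^{|x|^2/(8s)}.$$

*Step 3: The exact coin.* If $\epsilon_x>\underline g(x)/4$, request a clean sample $u$ and accept with probability $g_x(u)$.

Otherwise, with probability $2\epsilon_x$, request a clean sample $u$ and accept with probability

$$\frac{g_x(u)-\tilde g_x(u)+\epsilon_x}{2\epsilon_x}\in[0,1].$$

With the remaining probability, flip a coin of bias

$$v=\mathbb E_{p_t}V\in\big[\underline g(x)/2,\ 1/2\big],\qquad V=\frac{W-\epsilon_x}{1-2\epsilon_x}.$$

The overall acceptance probability is exactly $\int g_x\,dp$. In both cases the expected number of clean samples is at most $4\epsilon_x/\underline g(x)$.

It remains to produce the coin of bias $v$. Choose $\Lambda=C^me^{|x|^2/(8s)}\ge2$ with $|V|\le\Lambda$. One noisy sample $y$, followed by a flip with probability $(\Lambda-V(y))/(2\Lambda)$, gives a coin of bias $(1-v/\Lambda)/2$. Double its bias with Huber's factory, take the complement, and multiply the resulting bias by $\Lambda$. This gives bias $v$ using at most $C\Lambda^2/\underline g(x)$ noisy samples on average.

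*Step 4: The total cost.* The integral $\int e^{|x|^2/(4s)}B_s^3\varphi_s$ is finite. By Step 1, the sampler uses on average at most $(C/m)^{m/2}$ clean samples and $C^m$ noisy samples. The first quantity is at most $\delta$ for a choice of $m=(2+o(1))\ell$. Hence $\log K(\delta)\le C\ell$. $\blacksquare$
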